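# How Many Noisy Votes Does It Take? A Local-to-Global Theorem for Rankings

Claude

*Autonomous unpublished manuscript*

When votes are noisy estimates of a true ranking, how many are needed to recover it? Tight answers are known for particular noise models. We answer the question, up to a logarithmic factor, for every family of *swap-monotone* noise models. These include all models that are monotonic in the Kendall tau, footrule or maximum displacement distance, and the Plackett–Luce and Thurstone models. Ballots may be complete or partial, and the rule need not know which member of the family generates them. We prove that recovering the entire ranking of $m$ alternatives with error probability $\epsilon$ takes at most $O(\log(m/\epsilon))$ times as many votes as guessing the order within disjoint adjacent pairs when everything else is revealed. This factor is optimal. For a known model, or a convex family, we obtain a formula: up to the same factor, the sample complexity is the reciprocal of the least entropy per pair that one vote gains when adjacent pairs are scrambled. As an application, we show that voters who merely get at least half of the comparisons right reveal the truth after $\tilde\Theta(m^2)$ votes, whereas the Kemeny rule needs $\Omega(m^3)$.

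## 1. INTRODUCTION

A group that has to rank some alternatives may agree on its goal and lack only information. Since Condorcet, such a group has been modeled by assuming that a true ranking exists and that each vote is a random distortion of it. In crowdsourcing, where each vote is paid for, the main quantity of interest is then the number of votes needed to find the truth.

Caragiannis et al. [2013] determined this number for the Mallows model with a fixed noise level. It is $\Theta(\log(m/\epsilon))$ for $m$ alternatives and error probability $\epsilon$, and every *pairwise-majority consistent* (PM-c) rule attains it. They also argued that real noise cannot be expected to follow that model, and proposed studying all noise models in which probability decreases with the distance from the truth. At that level of generality their guarantees concern infinitely many votes.

We would like to have the generality and the sample complexity together. Standard tools leave large gaps. Pairwise majorities can waste a polynomial factor, because they ignore what the rest of a ballot says about the reliability of one comparison. The cost of distinguishing two fixed rankings gives a lower bound, and a union bound over all rankings gives an upper bound, but the two differ by a factor of $m\log m$. We will see that both can be polynomially wrong. What, then, determines the number of votes?

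### 1.1. Our contribution

We consider *swap-monotone* noise: correcting the order of two alternatives in a ballot, by exchanging them, never makes the ballot less likely. We assume no parametric form and no independence between the comparisons in a ballot.

In Section 3 we prove a local-to-global theorem. Suppose that we are told the true ranking except for the order within positions $(1,2),(3,4),\ldots$, or within positions $(2,3),(4,5),\ldots$. We must guess each of these orders with probability $2/3$, and we are also given votes on a task whose answer is known. For an *arbitrary* family of swap-monotone models, if $n$ votes suffice for this easy problem, then $O(n\log(m/\epsilon))$ votes suffice to recover the entire ranking with no help. The resulting rule is also safe. Under any other swap-monotone noise it may abstain, but it returns a wrong ranking with probability at most $\epsilon$.

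In Section 4 we derive a formula. Choose a set of disjoint adjacent pairs and scramble each of them in one random vote. Let $\alpha$ be the increase in entropy per pair, minimized over the set and over the noise models in the family. For every convex family, and in particular for every single model, the sample complexity lies between $1/(18\alpha)$ and $O(\log(m/\epsilon)/\alpha)$. We prove a corresponding jury theorem for voters who differ in their noise and in their ballot format. This addresses the question about partial and mixed inputs raised by Caragiannis et al. [2013].

In Section 5 we return to pairwise majority. We compute $\alpha$ for all noise that is monotonic in the Kendall tau distance, and give a simple model in which the Kemeny rule loses a factor of nearly $m$. We also show that PM-c rules lose at most a square, and that no rule can guarantee less without further knowledge of the noise.

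### 1.2. Related work

Sample complexity bounds are known for the Mallows block model [Busa-Fekete et al. 2019], incomplete Mallows rankings [Fotakis et al. 2021], noisy approval votes [Caragiannis and Micha 2017], and pairwise comparisons [Shah and Wainwright 2018; Chen et al. 2022]. Alimohammadi and Asgari [2025] estimate Mallows models with $L_\alpha$ distances. For their respective models, these works often provide efficient algorithms or bounds tight up to constants, which our general theorems do not replace. Caragiannis et al. [2014] give a rule that is accurate under monotonic noise for every distance, again in the limit.

Swap-monotonicity is classical. Versions of it appear in Eaton [1967], as "decreasing in transposition" in Hollander et al. [1977], and as "complete consensus" in Critchlow et al. [1991]. Kleinberg et al. [2026] call it stochastic consistency. To our knowledge, the sample complexity of this class has not been characterized before.

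Our lower bounds use the hypercube method of Assouad [1983]. Fotakis et al. [2021] also use disjoint adjacent pairs for a lower bound. What is new is that this obstruction is essentially the only one. Compton and Valiant [2025] ask a related question about two-point lower bounds in location estimation. Our upper bounds use testing by betting (see Ramdas et al. [2023]) and the greedy argument of Edmonds [1970].

## 2. PRELIMINARIES

Let $A$ be a set of $m\ge3$ alternatives. A *ranking* is a bijection $\sigma:A\to[m]$, and $\sigma^*$ denotes the true ranking. Logarithms are natural, $\epsilon\in(0,1/3]$, and $C$ denotes an absolute constant that may change between statements.

### 2.1. Ballots and noise models

A *ballot*, or vote, is a function $x:A\to[\ell]$ for some finite $\ell$, with smaller grades being better. Complete rankings are a special case. *Reading $x$ through* a ranking $\sigma$ gives the vector $y=x\circ\sigma^{-1}$, whose $i$th entry is the grade of the alternative in position $i$ of $\sigma$.

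A *noise model* is a distribution $P$ on $[\ell]^m$, namely the law of a ballot read through $\sigma^*$. Thus the noise does not depend on the names of the alternatives. Let $y_{i\leftrightarrow j}$ be $y$ with entries $i$ and $j$ exchanged.

*Definition 2.1 (Swap-Monotone Noise).* A noise model $P$ is *swap-monotone* if $P(y)\ge P(y_{i\leftrightarrow j})$ whenever $i<j$ and $y_i\le y_j$.

The following models are swap-monotone.

- Every model in which the probability of a ranking is a nonincreasing function of its Kendall tau (KT), footrule or maximum displacement distance from $\sigma^*$ [Caragiannis et al. 2013, Lemma 3.5 and the proof of Theorem 5.9].
- Random utility models with i.i.d. log-concave noise [Kleinberg et al. 2026, Section 5.2], which include Thurstone and Plackett–Luce.
- Top-$k$ lists, $k$-approval ballots and plurality ballots derived from any of these. Indeed, applying a nondecreasing map to all grades preserves the definition.
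- The comparison of a uniformly random pair under strong stochastic transitivity. Give the winner grade 1, the loser grade 3, and all others grade 2.
- Mixtures of swap-monotone models.

An *electorate* of size $n$ is a product $P_1\otimes\cdots\otimes P_n$ of swap-monotone models. It is a distribution on *profiles* $\pi=(y_1,\ldots,y_n)$.

### 2.2. Voting rules

A voting rule maps $n$ ballots to a ranking. It may randomize, and it may abstain, which counts as a failure. Its *accuracy* is the probability that it returns $\sigma^*$, minimized over $\sigma^*$.

For a family $\mathcal C$ of noise models, $N(\mathcal C,\epsilon)$ is the least $n$ such that a single rule has accuracy at least $1-\epsilon$ under $P^{\otimes n}$ for every $P\in\mathcal C$. We write $N(P,\epsilon)$ when $\mathcal C=\{P\}$. A rule is *$\epsilon$-safe* if, for every $\sigma^*$ and *every* electorate, it returns a wrong ranking with probability at most $\epsilon$.

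On complete ballots, a rule is PM-c if it returns the ranking that agrees with all strict pairwise majorities whenever these form a linear order. The Kemeny rule minimizes the total KT distance to the votes, breaking ties uniformly.

### 2.3. Flips and scrambles

*Pair $i$* consists of positions $i$ and $i+1$. Let $S_0$ and $S_1$ be the sets of even and odd $i\in[m-1]$. A *matching* is a nonempty subset of $S_0$ or of $S_1$, so its pairs are disjoint.

For a subset $Z$ of a matching, $y^Z$ is obtained from $y$ by *flipping* each pair in $Z$, that is, by exchanging its two entries. To *scramble* a ballot on $T$ is to flip a uniformly random subset of $T$. To scramble a profile is to scramble its ballots independently.

## 3. FROM ADJACENT PAIRS TO THE WHOLE RANKING

*Definition 3.1 (The Pairs Problem).* Fix $S\in\{S_0,S_1\}$. Draw $y_1,\ldots,y_{2n}$ independently from $P$, and draw $Z\subseteq S$ uniformly. A possibly randomized *guesser* sees
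$$y_1^Z,\ldots,y_n^Z\quad\text{and}\quad y_{n+1},\ldots,y_{2n},$$
and guesses for each $i\in S$ whether $i\in Z$. It *succeeds* on $\mathcal C$ if, for every $P\in\mathcal C$ and every $i\in S$, guess $i$ is correct with probability at least $2/3$. Let $n_0(\mathcal C)$ be the least $n$ for which both choices of $S$ admit a successful guesser.

The first $n$ ballots are votes on a ranking that is known up to $Z$. The last $n$ are gold-standard votes, on a task with a known answer.

THEOREM 3.2. *For every family $\mathcal C$ of swap-monotone noise models,*
$$n_0(\mathcal C)\ \le\ N(\mathcal C,\epsilon)\ \le\ C\,n_0(\mathcal C)\log(m/\epsilon).$$
*The upper bound is attained by an $\epsilon$-safe rule.*

Neither side can be improved. For noiseless rankings, $n_0=N=1$. For the Mallows model with a fixed noise level, majority gives $n_0=O(1)$, while $N=\Omega(\log(m/\epsilon))$ [Caragiannis et al. 2013, Theorem 3.7].

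The obvious approach is to amplify the success probability and take a union bound over rankings. It fails because amplification may be too slow. If a $1/n$ fraction of the voters are perfect and the rest are random, then $n\log m$ votes are all useless with probability $m^{-O(1)}$, far above $1/m!$. We therefore isolate one good event and take the union bound inside it.

### 3.1. Certificates

Let $\eta=(\epsilon/m)^{c_0}$, where $c_0$ is an absolute constant fixed below.

*Definition 3.3 (Certificates).* Let $L$ be a distribution on profiles and let $S\in\{S_0,S_1\}$. A *certificate for $L$ on $S$* is a function $g$ from profiles to $[0,1]$ such that:

- (C1) $\mathbb E_L[g]\ge1-\epsilon/4$.
- (C2) For every profile $\pi$ and every nonempty $T\subseteq S$, the expected value of $g$ after scrambling $\pi$ on $T$ is at most $\eta^{|T|}$.

LEMMA 3.4. *Let $\mathcal E$ be a set of electorates of size $n$. Suppose that every finite mixture of members of $\mathcal E$ has a certificate on $S_0$ and one on $S_1$. Then some $\epsilon$-safe rule has accuracy at least $1-\epsilon$ under every member of $\mathcal E$.*

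A certificate concerns only adjacent pairs. A ranking can, however, be very far from $\sigma^*$ while ordering just one of its own adjacent pairs wrongly; exchanging the two halves of $\sigma^*$ is an example. We connect distant pairs to adjacent ones through triples.

For $i<j$, the *block* with *ends* $i$ and $j$ is the set $\{i,i+1,j\}$, which has two or three elements. A *system* is a nonempty set of disjoint blocks whose left ends have the same parity. The left ends of a system form a matching, and there are at most $m^{2s}$ systems of size $s$.

Given $\sigma^*$ and $\sigma$, call a block *wrong* if $\sigma^*$ prefers $\sigma^{-1}(j)$ to $\sigma^{-1}(i)$. Let $s(\sigma)$ be the largest size of a system of wrong blocks. Clearly $s(\sigma)\ge1$ for $\sigma\ne\sigma^*$.

LEMMA 3.5. *For each $\sigma^*$ and $s\ge1$, at most $m^{20s}$ rankings $\sigma$ have $s(\sigma)=s$.*

PROOF. Take a maximal collection of disjoint wrong blocks, ignoring parity. It has at most $2s$ members. For each member, mark the positions $i-1,i,i+1,j-1,j$. The marked positions include every covered position and its predecessor.

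A block with two unmarked ends is therefore disjoint from the collection, so by maximality it is not wrong. Hence the alternatives in unmarked positions appear in their true order. It follows that $\sigma$ is determined by a list of $10s$ position–alternative pairs, with repetitions allowed. □ (Lemma 3.5)

The next lemma says that the ends of a block carry a constant fraction of its information. Let $V$ be the set of distinct rearrangements of a tuple of two or three grades. For $v\in V$, let $\bar v$ be $v$ with its first and last entries exchanged. For a distribution $p$ on $V$, define
$$e_p(v)=\frac{2p(v)}{p(v)+p(\bar v)},$$
with value 1 if the denominator vanishes.

LEMMA 3.6. *If $p$ is swap-monotone and $\theta=1/288$, then*
$$\mathbb E_{v\sim p}\Big[\big(|V|\,p(v)\big)^{\theta}\,e_p(v)^{-1/4}\Big]\le1 .$$

PROOF. The maximum of $p$ is attained at the nondecreasing arrangement $v^*$. The minimum is attained at the nonincreasing arrangement, which equals $\bar v^*$ because the tuple has at most three entries. Let $\Delta=p(v^*)-p(\bar v^*)$ and $k=|V|\le6$.

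Numbers lying in an interval of length $\Delta$ have variance at most $\Delta^2/4$. Hence
$$\mathbb E_p[k\,p(v)]=1+k\sum_v\big(p(v)-1/k\big)^2\le1+9\Delta^2 .$$
By concavity, $\mathbb E_p[(k\,p(v))^{2\theta}]\le1+18\theta\Delta^2=1+\Delta^2/16$.

Let $q(v)=(p(v)+p(\bar v))/2$. At both $v^*$ and $\bar v^*$ we have $|\sqrt p-\sqrt q|\ge\Delta/4$. Hence
$$\mathbb E_p[e_p^{-1/2}]=\sum_v\sqrt{p(v)q(v)}=1-\frac12\sum_v\Big(\sqrt{p(v)}-\sqrt{q(v)}\Big)^2\le1-\frac{\Delta^2}{16}.$$
The inequality $ab\le(a^2+b^2)/2$ completes the proof. □ (Lemma 3.6)

PROOF OF LEMMA 3.4. Put $\zeta=\epsilon/8$ and $\kappa=m^{20}/\zeta$. Define $\lambda$ by $\kappa^{1/4}\lambda^{-\theta}=\zeta/m^2$. Since $\lambda$ is bounded by a fixed power of $m/\epsilon$, we can choose $c_0$ so that $\lambda\eta\le\zeta/m^2$. Note that $\sum_{s\ge1}\zeta^s\le\epsilon/7$.

*Step 1: The tests.* Fix a finite mixture $L$ of members of $\mathcal E$, and a system $\mathcal B$. A *cell* of a profile consists of the entries of one ballot in one block of $\mathcal B$. The *frame* of the profile consists of all entries outside the cells, together with the multiset of entries in each cell.

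Reveal the frame, and then reveal the cells in a fixed order. Let $v_c$ be the content of cell $c$ and let $V_c$ be the set of its rearrangements. Let $p_c$ be the conditional law of $v_c$ under $L$, given everything revealed earlier. If the conditioning event has probability zero, take $p_c$ to be uniform.

A mixture of electorates is swap-monotone in each ballot separately. Fixing or summing over the other cells preserves these inequalities, so $p_c$ is swap-monotone. Define
$$E_{\mathcal B}(\pi)=\prod_c e_{p_c}(v_c),\qquad \Lambda_{\mathcal B}(\pi)=\prod_c|V_c|\,p_c(v_c).$$
We say that a ranking $\sigma$ *passes with respect to $L$* if the ballots, read through $\sigma$, satisfy $E_{\mathcal B}\ge\kappa^{|\mathcal B|}$ for every system $\mathcal B$.

*Step 2: Wrong rankings rarely pass.* Let the ballots come from an arbitrary electorate, not necessarily in $\mathcal E$. Fix $\sigma\neq\sigma^*$ and a system $\mathcal B$ of $s(\sigma)$ wrong blocks, and read the ballots through $\sigma$. Let $p'_c$ be the actual conditional law of $v_c$, given the frame and the earlier cells.

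Suppose that the first entry of $v$ is at most its last. Then $p_c(v)\ge p_c(\bar v)$, so $e_{p_c}(v)\ge1$. Since the block is wrong, swap-monotonicity of the actual noise gives $p'_c(v)\le p'_c(\bar v)$. Together with $e_{p_c}(v)+e_{p_c}(\bar v)=2$, this shows that each factor of $E_{\mathcal B}$ has conditional expectation at most 1.

By Markov's inequality, $\sigma$ passes with probability at most $\kappa^{-s(\sigma)}$. Lemma 3.5 now gives
$$\Pr[\text{some }\sigma\ne\sigma^*\text{ passes}]\le\sum_{s\ge1}(m^{20}/\kappa)^s\le\epsilon/7. \tag{1}$$
This remains true if each $\sigma$ is tested with respect to a different mixture.

*Step 3: The truth usually passes.* Now suppose that the profile read through $\sigma^*$ has law $L$. Let $g$ be the product of the two certificates for $L$. Then $\mathbb E_L[g]\ge1-\epsilon/2$, and $g$ satisfies (C2) for every matching.

Fix a system $\mathcal B$ of size $s$. Let $\bar L$ be the law obtained by drawing the frame from $L$ and arranging every cell independently and uniformly. On the support of $L$ we have $\Lambda_{\mathcal B}=L/\bar L$.

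The block with left end $i$ contains pair $i$. Thus $\bar L$ is unchanged by scrambling on the left ends of $\mathcal B$, and (C2) gives $\mathbb E_{\bar L}[g]\le\eta^s$. Consequently
$$\mathbb E_L\big[g\cdot\mathbf 1[\Lambda_{\mathcal B}\le\lambda^s]\big]\le\lambda^s\,\mathbb E_{\bar L}[g]\le(\zeta/m^2)^s. \tag{2}$$

Applying Lemma 3.6 to the cells one at a time gives $\mathbb E_L[\Lambda_{\mathcal B}^\theta E_{\mathcal B}^{-1/4}]\le1$. Hence
$$\Pr_L\big[\Lambda_{\mathcal B}>\lambda^s\text{ and }E_{\mathcal B}<\kappa^s\big]\le(\kappa^{1/4}\lambda^{-\theta})^s=(\zeta/m^2)^s. \tag{3}$$

We sum (2) and (3) over all systems, and pay for the failure of $g$ only once:
$$\Pr_L[\sigma^*\text{ does not pass}]\le\mathbb E_L[1-g]+\sum_{\mathcal B}\mathbb E_L\big[g\cdot\mathbf 1[E_{\mathcal B}<\kappa^{|\mathcal B|}]\big]\le\frac\epsilon2+\frac{2\epsilon}7. \tag{4}$$

*Step 4: One rule for all of $\mathcal E$.* Call a true ranking together with a member of $\mathcal E$ a *scenario*. Fix a finitely supported prior on scenarios. Let $L_\sigma$ be the conditional mixture of electorates given that the truth is $\sigma$, chosen arbitrarily if $\sigma$ has prior probability zero.

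Test every $\sigma$ with respect to $L_\sigma$. Return the passing ranking if there is exactly one, and abstain otherwise. This rule is $\epsilon$-safe by (1). By (1) and (4), its average failure probability under the prior is at most $\epsilon/2+3\epsilon/7<\epsilon$.

The $\epsilon$-safe rules on $n$ ballots form a compact convex subset of a finite-dimensional space, and the success probability in each scenario is linear on this set. By the minimax theorem, for every finite set of scenarios, some $\epsilon$-safe rule succeeds with probability at least $1-\epsilon$ in each of them. By compactness, one such rule works for all scenarios. □ (Lemma 3.4)

### 3.2. A guesser yields a certificate

PROOF OF THEOREM 3.2. In the pairs problem, the ballots $y_t^Z$ are votes whose true ranking is a known ranking with the pairs in $Z$ flipped. A rule that finds this ranking finds $Z$, so $n_0\le N$.

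For the upper bound, fix $S$ and split a profile into $K$ groups of $2n_0$ ballots. In each group, draw a fresh uniform $Z\subseteq S$, flip $Z$ in the first $n_0$ ballots, and run the guesser. Let $g(\pi)$ be the probability, over these random choices, that every $i\in S$ is guessed correctly in at least $3K/5$ of the groups.

For each $P\in\mathcal C$, Hoeffding's inequality gives $\mathbb E[g]\ge1-m\,e^{-2K/225}$ under $P^{\otimes2n_0K}$. The same bound holds for mixtures of these electorates.

Next fix any profile and scramble it on $T\subseteq S$. Within a group, the first $n_0$ ballots reach the guesser as $y_t^{R_t\triangle Z}$, where the $R_t$ are independent uniform subsets of $T$. Thus $Z\cap T$ is independent of everything the guesser sees. The events that the guesses are correct, over all $i\in T$ and all groups, are therefore independent and have probability $1/2$. By Hoeffding's inequality, the expected value of $g$ is at most $e^{-K|T|/50}$.

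For $K=\lceil C\log(m/\epsilon)\rceil$, both (C1) and (C2) hold, and Lemma 3.4 applies. □ (Theorem 3.2)

### 3.3. What does robustness cost?

Theorem 3.2 limits the value of gold-standard data. If $n$ ordinary votes and $n$ gold-standard votes reveal the truth, then so do $O(n\log m)$ ordinary votes alone. The theorem also lets us combine rules that were designed for different noise.

COROLLARY 3.7. *Let $\mathcal C_1,\ldots,\mathcal C_k$ be families of swap-monotone models, and let*
$$n\ge C\log(mk/\epsilon)\cdot\max_jN(\mathcal C_j,1/3).$$
*For every rule $r$ on $n$ ballots, there is a rule that has accuracy at least $1-\epsilon$ on $\bigcup_j\mathcal C_j$, and whose accuracy under every electorate is at least that of $r$ minus $\epsilon$.*

PROOF. Apply Theorem 3.2 to each family with error $\epsilon/k$. Follow the first of the $k$ resulting rules that does not abstain, and follow $r$ if all abstain. Under a model in $\mathcal C_j$, we fail only if rule $j$ fails or one of the other $k-1$ rules returns a wrong ranking. Under any electorate, we fail only if $r$ fails or one of the $k$ rules returns a wrong ranking. □ (Corollary 3.7)

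## 4. A FORMULA FOR THE SAMPLE COMPLEXITY

Let $P^T$ be the law of a ballot drawn from $P$ and scrambled on $T$. With $H$ denoting entropy, define
$$I_T(P)=H(P^T)-H(P),\qquad \alpha(P)=\min_{\text{matchings }T}\frac{I_T(P)}{|T|},\qquad \alpha(\mathcal C)=\inf_{P\in\mathcal C}\alpha(P).$$
These quantities involve only a single vote. Note that $I_\emptyset=0$ and $\alpha(P)\le\log2$.

THEOREM 4.1. *For every convex family $\mathcal C$ of swap-monotone models, and in particular for every single model,*
$$\frac1{18\,\alpha(\mathcal C)}\ \le\ N(\mathcal C,\epsilon)\ \le\ \frac{C\log(m/\epsilon)}{\alpha(\mathcal C)}.$$
*The upper bound is attained by an $\epsilon$-safe rule, even if each voter follows a different unknown member of $\mathcal C$.*

When the voters' models are known, their contributions add up, although each voter may be informative about a different part of the ranking.

THEOREM 4.2. *For an electorate $P_1\otimes\cdots\otimes P_n$, let*
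$$J=\min_{\text{matchings }T}\ \frac1{|T|}\sum_{t=1}^nI_T(P_t).$$
*If $J<1/18$, then no rule has accuracy $2/3$. If $J\ge C\log(m/\epsilon)$, then maximum likelihood with uniform tie-breaking has accuracy at least $1-\epsilon$.*

For example, in the Mallows model with dispersion $\varphi$, the pairs of a matching are flipped independently with probability $\varphi/(1+\varphi)$, given the rest of the ballot. Hence $\alpha=\Theta((1-\varphi)^2)$. If the voters report only their top choices, then $\alpha=\Theta(\varphi^m)$ for fixed $\varphi$. The logarithmic upper bound and the exponential lower bound for plurality in Caragiannis et al. [2013] thus reflect the same formula.

### 4.1. Dividing the information among the pairs

Fix $S\in\{S_0,S_1\}$ and a linear order $\prec$ on $S$. For $i\in S$, let $U=\{j:j\prec i\}$ and define
$$\gamma_i(P,\prec)=I_{U\cup\{i\}}(P)-I_U(P),\qquad b_i(y;P,\prec)=\frac{P^U(y)}{P^{U\cup\{i\}}(y)},$$
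with $0/0=1$. We think of $b_i$ as the return of a bet on the orientation of pair $i$.

LEMMA 4.3.

(a) *For every $y$ and $T\subseteq S$, the average of $\prod_{i\in T}b_i(y^Z)$ over $Z\subseteq T$ is 1.*

(b) *$\mathbb E_P[b_i^{-1/2}]\le1-\gamma_i/8$.*

PROOF. The function $b_i$ is invariant under flips of earlier pairs, and it averages to 1 over the two orientations of pair $i$. To prove (a), average over the pairs of $T$ from earliest to latest. Each step removes one factor.

For (b), let $Q=P^{U\cup\{i\}}$. Since $\log Q$ is invariant under flipping pair $i$,
$$\gamma_i=H(Q)-H(P^U)=D_{\mathrm{KL}}(P^U\,\|\,Q)=\mathbb E_Q[b_i\log b_i]\le\mathbb E_Q[(b_i-1)^2]. \tag{5}$$
Since $b_i$ is invariant under flips in $U$,
$$\mathbb E_P[b_i^{-1/2}]=\mathbb E_{P^U}[b_i^{-1/2}]=\mathbb E_Q\big[\sqrt{b_i}\big].$$
Under $Q$, the variable $b_i-1$ is symmetric and lies in $[-1,1]$. The claim follows from (5) and the inequality $(\sqrt{1+z}+\sqrt{1-z})/2\le1-z^2/8$. □ (Lemma 4.3)

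A fixed order may assign nearly all the information to a few pairs. A suitable random order gives every pair its share.

LEMMA 4.4. *For $P_1,\ldots,P_n$ and $J$ as in Theorem 4.2, there is a distribution over orders on $S$ such that $\sum_t\mathbb E_\prec[\gamma_i(P_t,\prec)]\ge J$ for every $i\in S$.*

PROOF. By the minimax theorem, it suffices to find, for each probability vector $w$ on $S$, an order with $\sum_iw_i\sum_t\gamma_i(P_t,\prec)\ge J$.

Order $S$ by decreasing weight. Let $w_{(r)}$ be the $r$th largest weight, with $w_{(|S|+1)}=0$, and let $U_r$ consist of the first $r$ pairs. Summation by parts gives
$$\sum_iw_i\sum_t\gamma_i(P_t,\prec)=\sum_r(w_{(r)}-w_{(r+1)})\sum_tI_{U_r}(P_t)\ge J\sum_r r\,(w_{(r)}-w_{(r+1)})=J.$$
□ (Lemma 4.4)

### 4.2. Proofs of the two theorems

PROOF OF THEOREMS 4.1 AND 4.2. *Lower bounds.* Fix a matching $T$, and obtain the true ranking from a fixed ranking by flipping a uniform $Z\subseteq T$. The mutual information between $Z$ and ballot $t$ is exactly $I_T(P_t)$. The ballots are independent given $Z$, so together they carry at most $\sum_tI_T(P_t)$ information about $Z$.

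A rule with accuracy $2/3$ recovers each of the $|T|$ independent bits of $Z$ with probability at least $2/3$. By Fano's inequality,
$$\sum_tI_T(P_t)\ge|T|\Big(\log2-\tfrac13\log3-\tfrac23\log\tfrac32\Big)>\frac{|T|}{18}.$$
This proves the lower bound in Theorem 4.2. Taking all $P_t$ equal to an arbitrary $P\in\mathcal C$ proves it in Theorem 4.1.

*Upper bounds.* We construct a certificate on $S$ by processing the ballots in sequence. Before looking at ballot $t$, we choose a model $\hat P_t$ and a random order $\prec_t$ as follows.

- For Theorem 4.2, let $L$ be the given electorate and put $\hat P_t=P_t$. Draw the orders independently from the distribution in Lemma 4.4.
- For Theorem 4.1, let $L$ be any finite mixture of products of $n$ members of $\mathcal C$, and put $J=n\,\alpha(\mathcal C)$. Let $\hat P_t$ be the conditional law of ballot $t$ under $L$, given the earlier ballots. By convexity, $\hat P_t\in\mathcal C$. On histories of probability zero, use any member of $\mathcal C$. Draw $\prec_t$ from the distribution that Lemma 4.4 provides for the single model $\hat P_t$.

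In both cases there are deterministic numbers $a_{t,i}$, with $\sum_ta_{t,i}\ge J$ for each $i$, such that the conditional expectation of $\gamma_i(\hat P_t,\prec_t)$ given the past is at least $a_{t,i}$. Put
$$M_i=\prod_tb_i(y_t;\hat P_t,\prec_t).$$
Let $g(\pi)$ be the probability, over the orders, that $M_i\ge e^{J/8}$ for all $i\in S$.

Under $L$, ballot $t$ has conditional law $\hat P_t$, given the past and $\prec_t$. Lemma 4.3(b) therefore gives
$$\mathbb E[M_i^{-1/2}]\le\prod_t(1-a_{t,i}/8)\le e^{-J/8}.$$
By Markov's inequality, $\Pr[M_i<e^{J/8}]\le e^{-J/16}$. Hence $\mathbb E_L[g]\ge1-m\,e^{-J/16}$.

Now scramble a fixed profile on $T\subseteq S$. The scrambling of ballot $t$ is independent of the past and of $\prec_t$, so Lemma 4.3(a) gives $\mathbb E[\prod_{i\in T}M_i]=1$. By Markov's inequality, the expected value of $g$ is at most $e^{-J|T|/8}$.

Thus $g$ is a certificate when $J\ge C\log(m/\epsilon)$, and Lemma 3.4 gives an $\epsilon$-safe rule with accuracy at least $1-\epsilon$. This proves Theorem 4.1.

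For Theorem 4.2, we conclude as in Theorem 3.1 of Caragiannis et al. [2013]. Maximum likelihood maximizes the success probability averaged over $\sigma^*$. With uniform tie-breaking, its success probability is the same for every $\sigma^*$. Hence no rule has higher accuracy. □ (Theorems 4.1 and 4.2)

## 5. HOW GOOD IS PAIRWISE MAJORITY?

In this section ballots are complete rankings.

### 5.1. Noise that is monotonic in the KT distance

For this noise the minimization over matchings disappears, and $\alpha$ is a sum of $O(m^3)$ explicit terms. Let $h=\lfloor m/2\rfloor$, and define $c_j$ by
$$\sum_jc_jq^j=(1+q)^{-h}\prod_{i=1}^m(1+q+\cdots+q^{i-1}).$$

THEOREM 5.1. *Suppose that $P$ gives probability $f(k)$ to each ranking at KT distance $k$ from the truth, where $f$ is nonincreasing. Let $F_j=2^{-h}\sum_k\binom hkf(j+k)$. Then*
$$\alpha(P)=\frac1h\sum_jc_j\sum_{k=0}^h\binom hk f(j+k)\log\frac{f(j+k)}{F_j}.$$

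PROOF. Flips of a matching $T$ partition the rankings into classes of size $2^{|T|}$. Each class has one member in which all pairs of $T$ are correctly ordered. If this member has $j$ inversions, then flipping $k$ of the pairs produces exactly $j+k$ inversions. The generating function of the classes, counted by $j$, is therefore the generating function of inversions divided by $(1+q)^{|T|}$.

It follows that $I_T$ depends only on $|T|$, and that the displayed double sum equals $I_T$ when $|T|=h$. By (5) and the data processing inequality, $I_{U\cup\{i\}}-I_U$ is nonincreasing in $U$. Hence $I_T/|T|$ is smallest for a largest matching, which has size $h$. □ (Theorem 5.1)

Together with Theorem 4.1, this gives the sample complexity of every KT-monotonic model up to a logarithmic factor. We apply it to a literal version of the assumption that voters are better than chance. The proof is in Appendix A.

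THEOREM 5.2. *Let $P$ be uniform over the rankings that agree with the truth on at least half of all pairs of alternatives. As $m\to\infty$:*

(a) *$\alpha(P)=\Theta(m^{-2})$, so $N(P,1/3)$ is $\Omega(m^2)$ and $O(m^2\log m)$.*

(b) *Any two fixed rankings can be distinguished with $O(m^{3/2})$ votes.*

(c) *The Kemeny rule needs $\Omega(m^3)$ votes to reach accuracy $2/3$.*

In this model, two-point arguments give the lower bound $m^{3/2}$, and a union bound over rankings gives the upper bound $m^{5/2}\log m$. Both are polynomially wrong. In particular, it is essential that our definitions scramble many pairs at once.

### 5.2. What if nothing else is known about the noise?

Theorem 5.2 shows that knowledge of the noise can be used to beat majority. Without such knowledge, PM-c rules have the best possible guarantee, up to a logarithmic factor. The proof is in Appendix B.

THEOREM 5.3.

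(a) *Under every swap-monotone model $P$, every PM-c rule has accuracy $1-\epsilon$ with $O(N(P,1/3)^2\log(m/\epsilon))$ votes.*

(b) *For large $m$ and $\log m\le k\le2^{m/20}$, there is a family $\mathcal C$ of swap-monotone models such that $N(P,1/3)=O(k)$ for each $P\in\mathcal C$, but $N(\mathcal C,1/3)=\Omega(k^2)$.*

Part (b) also shows that Theorem 4.1 fails without convexity. Theorem 3.2 still applies to such families.

## 6. DISCUSSION

Under swap-monotone noise, votes reveal the true ranking almost as soon as they can resolve disjoint adjacent pairs. Some assumption on the noise is necessary. If each vote is either the truth or its reverse, with equal probability, then one vote solves the pairs problem, yet no number of votes identifies the truth. Noise that is monotonic in the Cayley or Hamming distance need not be swap-monotone, and we do not know whether it obeys a similar principle.

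Our results concern the number of votes. We have not optimized the constants, and we do not claim that our rules are computationally efficient. For which noise models can a polynomial-time rule attain the bound of Theorem 4.1?

Finally, many applications need only the best alternative. As Theorem 5.2 illustrates, the difficulty of one comparison can depend on how well the rest of the ranking is known. Is there a local characterization of the number of votes needed to find the winner?

## A. VOTERS WHO GET HALF OF THE PAIRS RIGHT

We use the following fact [Bobkov et al. 2022]: the largest point probability of a log-concave integer random variable $X$ is $\Theta((1+\operatorname{Var}X)^{-1/2})$, with absolute constants.

PROOF OF THEOREM 5.2. Let $X$ be the number of inversions of a uniformly random ranking. It is distributed as a sum of independent uniform variables on $\{0,\ldots,i-1\}$ for $i\le m$. It is therefore symmetric and log-concave, with variance $\Theta(m^3)$. The value $k_0=\lfloor\binom m2/2\rfloor$ is a mode, so
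$$\max_k\Pr[X=k]=\Pr[X=k_0]=\Theta(m^{-3/2}). \tag{6}$$
The model $P$ is the uniform distribution conditioned on $X\le k_0$, an event of probability $w\ge1/2$.

(a) Use the classes from the proof of Theorem 5.1 with $T=S_1$. We can write $X=D+B$, where $D$ is the least number of inversions in the class and $B\sim\mathrm{Bin}(h,1/2)$ is independent of $D$. Put
$$\Phi=\Pr[B\le k_0-D\mid D],\qquad \xi=(k_0-D-h/2)/\sqrt h .$$
On the support of $P$ we have $P^T/P=\Phi$. Thus
$$h\,\alpha(P)=w^{-1}\,\mathbb E[\Phi\log(1/\Phi)].$$

Since $|B-h/2|\le\sqrt h$ with probability at least $3/4$, independently of $D$, equation (6) implies that
$$\Pr[z\le\xi\le z+1]=O(\sqrt h\,m^{-3/2})=O(1/m)\quad\text{for every }z. \tag{7}$$
Hoeffding's inequality gives $\Phi\log(1/\Phi)\le\min\{1-\Phi,\,2\sqrt\Phi\}\le2e^{-\xi^2}$. Summing over unit intervals with (7) yields $h\alpha=O(1/m)$.

For the other direction, the standard estimate for binomial probabilities gives $\Pr[B=k_0-D\mid D]=O(h^{-1/2}e^{-\xi^2})$. Taking expectations and using (6), we get $\mathbb E[e^{-\xi^2}]=\Omega(1/m)$. By (7), for a large enough constant $K$, the event $|\xi|>K$ contributes at most half of this expectation. Hence $\Pr[|\xi|\le K]=\Omega(1/m)$.

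On this event, the central limit theorem keeps $\Phi$ bounded away from 0 and 1. Therefore $h\alpha=\Omega(1/m)$, and Theorem 4.1 gives the bounds on $N$.

(b) Fix one adjacent pair, and let $\delta$ be the probability under $P$ that it is ordered correctly minus the probability that it is not. With $T$ consisting of this pair, write $X=D'+B'$ as above. Only classes with $D'=k_0$ contribute to $\delta$, so $\delta=\Pr[D'=k_0]/(2w)$.

The variable $D'$ is distributed as the sum of the uniform variables with $3\le i\le m$. It is symmetric and log-concave, and $k_0$ is a mode. Hence $\delta=\Theta(m^{-3/2})$.

Any ranking $\tau\ne\sigma$ reverses some pair that is adjacent in $\sigma$. A vote agrees with $\sigma$ on that pair with probability $(1+\delta)/2$ if the truth is $\sigma$, and at most $1/2$ if the truth is $\tau$. The two vote distributions thus have total variation distance at least $\delta/2$. They are uniform on sets of equal size, so a vote from either one lies outside the support of the other with probability at least $\delta/2$. Hence $O(1/\delta)$ votes suffice.

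(c) Flipping an adjacent pair changes the total KT distance of a ranking only through that pair. So the Kemeny rule never returns $\sigma^*$ if a majority reverses its first pair, and does so with probability at most $1/2$ if that pair is tied. Comparing the $n$ votes on this pair with fair coins, Pinsker's inequality bounds the accuracy by $1/2+O(\delta\sqrt n)$. Accuracy $2/3$ therefore requires $n=\Omega(m^3)$. □ (Theorem 5.2)

## B. THE QUADRATIC LOSS

PROOF OF THEOREM 5.3. (a) For $i<j$, let $\delta_{ij}=P(y_i<y_j)-P(y_i>y_j)$. By swap-monotonicity, $\delta_{ij}$ is the total variation distance between the vote distributions for $\sigma^*$ and for $\sigma^*$ with positions $i$ and $j$ exchanged. A rule with accuracy $2/3$ distinguishes these two rankings, so $N(P,1/3)\cdot\delta_{ij}\ge1/3$. By Hoeffding's inequality and a union bound over pairs, the stated number of votes makes all pairwise majorities correct with probability at least $1-\epsilon$.

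(b) A vote will be the true ranking with some pairs of $S_1$ flipped. Each of the $h-1$ pairs other than the first is flipped independently with probability $1/4$. Let $u$ be the resulting pattern and $\nu$ its law. Given a set $W$ of patterns, flip the first pair with probability $1/4$ if $u\in W$, and with probability $1/2$ otherwise. Call this model $P_W$.

The only inversions of such a vote are its flipped pairs. Undoing the first flip does not decrease its probability. Undoing another flip multiplies $\nu(u)$ by 3 and the factor for the first pair by at least $1/2$. So $P_W$ is swap-monotone.

Let $\mathcal C=\{P_W:\nu(W)\ge1/(2k)\}$, and suppose first that $W$ is known. With $O(\log m)$ votes, pairwise majorities determine the truth apart from its first pair, with high probability. This reveals $u$ in every vote. Among $O(k)$ further votes, the majority of those with $u\in W$ orders the first pair correctly with probability at least $5/6$. Hence $N(P_W,1/3)=O(k)$.

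Now form $W$ by including each pattern independently with probability $1/k$. We have
$$\sum_u\nu(u)^2=(5/8)^{h-1}=o(k^{-4}).$$
Chebyshev's inequality gives $P_W\in\mathcal C$ with probability $1-o(1)$. The same estimate shows that $n\le k^2$ votes have distinct patterns with probability $1-o(1)$.

Given distinct patterns, the flips of the first pair are independent, each with probability $1/2-1/(4k)$. Distinguishing two true rankings that differ only in the first pair then amounts to distinguishing coins of bias $\pm1/(4k)$. Every rule thus has accuracy at most $1/2+O(\sqrt n/k)+o(1)$ on some member of $\mathcal C$, and so $N(\mathcal C,1/3)=\Omega(k^2)$. □ (Theorem 5.3)
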